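# The Exact Price of Certified Coverage in Byzantine Federated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction can be protected against clients who falsify their calibration statistics, but the server must choose the protection before it knows whether anyone will attack. We ask what the protection costs when nobody does. Suppose that $K$ clients hold $n$ samples each, and that coverage $1-\alpha$ is required whenever at least $K_b$ of them are benign. For every fixed $K$ and $K_b$, the smallest upper bound on attack-free coverage that a consistent protocol can guarantee for i.i.d. data is
$$1-\alpha+\big(e_K-e_{K_b}+o(1)\big)\sqrt{\alpha(1-\alpha)/n},$$
where $e_j$ is the expected maximum of $j$ independent standard normals. The optimum is attained by the *maximum* of local quantiles, which is valid in finite samples under arbitrary heterogeneity and needs no benign majority. The lower bound covers interactive and randomized protocols. It rests on a coupling in which a log-concave sample contains a translate of a smaller sample, with the two maxima aligned. When over-coverage must also be bounded under attack, we identify the optimal constant as the value of a transport problem. We solve this problem for a server that knows only that most clients are benign.

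## 1 Introduction

Conformal prediction turns a trained model into prediction sets that contain the true label with a prescribed probability (Vovk et al., 2005). Federated conformal prediction (FCP) does so when the calibration data are held by separate clients, such as hospitals (Lu et al., 2023; Humbert et al., 2023). A few false reports are enough to void its guarantee.

Kang et al. (2024) introduced the Byzantine version of the problem and a defense, Rob-FCP, which discards clients whose score histograms are far from the others. Their analysis needs a benign majority. Its lower bound on coverage falls short of $1-\alpha$ by penalties that grow with the histogram size, the number of malicious clients and the heterogeneity.

To certify the level $1-\alpha$, a server must raise its nominal level by these penalties. It then returns larger sets even when every hospital is honest. We call this excess coverage the *price* of the certificate. How low can the price be, and which rule attains it?

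One might expect the answer to be a median or a filtered average. We show that it is a maximum. Malicious clients can lower a maximum only by withholding their own chance of attaining it, and we prove that they can lower every other translation-equivariant rule by at least as much.

**Technical Contributions:**

- We give a one-round protocol, Max-FCP, with finite-sample coverage at least $1-\alpha$ for any declared number $K_b\ge1$ of benign clients (Theorem 1).
- We prove that its price is optimal, including the constant, for every $K$ and $K_b$ (Theorem 2).
- We prove a nesting theorem for log-concave samples. It shows that the maximum has the least downward sensitivity at every sample size (Theorem 3).
- We characterize the narrowest two-sided coverage guarantee under attack, with a closed form when the server knows only that there is a benign majority (Theorem 4).

## 2 Preliminaries

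### 2.1 Conformal prediction

Fix $\alpha\in(0,1)$ and a non-conformity score $S(x,y)$ on a standard Borel data space. A threshold $\hat q$ defines the set $\hat C(x)=\{y:S(x,y)\le\hat q\}$. If the test score has CDF $F$, the marginal coverage is $\mathbb P[Y\in\hat C(X)]=\mathbb E F(\hat q)$. We write
$$s_n=\sqrt{\alpha(1-\alpha)/n}.$$
Let $e_j$ and $e_j'$ be the expected largest and second largest of $j$ independent standard normals. A function $T$ is *equivariant* if $T(z+t)=T(z)+t$, where $t\in\mathbb R$ is added to every coordinate.

### 2.2 Federated conformal prediction

There are $K\ge2$ clients. Client $k$ holds $n$ i.i.d. samples with score CDF $F_k$, independently of the others. Its $r$-th smallest score is $S^{(k)}_{(r)}$, taken to be $+\infty$ if $r>n$. For continuous $F_k$ and $r\le n$, the variable $F_k(S^{(k)}_{(r)})$ has the $\mathrm{Beta}(r,n+1-r)$ distribution, with CDF
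$$G_r(u)=\mathbb P[\mathrm{Bin}(n,u)\ge r].$$
The quantile-of-quantiles method of Humbert et al. (2023; 2024) returns an order statistic of $S^{(1)}_{(r)},\dots,S^{(K)}_{(r)}$. All limits in our theorems are as $n\to\infty$ with $K$ and $\alpha$ fixed.

## 3 Max-FCP and coverage guarantees

### 3.1 Threat model

An unknown set $\mathcal B\subseteq[K]$ of clients, fixed before the data are drawn, is benign. The others may collude, know the distributions, see the benign data and send arbitrary messages. The test point comes from the benign mixture, whose score CDF is $F_{\mathcal B}=|\mathcal B|^{-1}\sum_{k\in\mathcal B}F_k$.

The server declares a budget $K_m<K$ of malicious clients and sets $K_b=K-K_m$. It also declares a bound $\sigma\ge\max_{k,l\in\mathcal B}\|F_k-F_l\|_\infty$. The choice $\sigma=1$ assumes nothing.

### 3.2 Max-FCP algorithm

**Choice of ranks.** Assume $n\ge1/\alpha$. Put $\gamma=\sqrt{\log(nK)/(2n)}$ and $v=\min\{1,1-\alpha+\gamma\}$. Let $r$ be the least positive integer with
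$$\int_0^v\big(1-G_r(u)^{K_b}\big)\,du\ \ge\ 1-\alpha+\frac1n.\tag{1}$$
It exists because $r=n+1$ satisfies (1). Let $r'=\lceil n(v+\sigma+\gamma)\rceil$.

**Aggregation.** Each client reports $S^{(k)}_{(r)}$ and $S^{(k)}_{(r')}$. The server computes
$$q_1=\max_k S^{(k)}_{(r)},\qquad q_2=\text{the }K_b\text{-th largest of the }S^{(k)}_{(r')},$$
and returns $\hat q=\min\{q_1,q_2\}$. The cap $q_2$ stops a malicious client from making the sets trivial. It is inactive when $\sigma=1$.

### 3.3 Coverage guarantee of Max-FCP

**Theorem 1 (Coverage of Max-FCP).**

(a) *If at least $K_b$ clients are benign, the coverage is at least $1-\alpha$ under every attack.*

(b) *If fewer than $K_b$ clients are malicious and the benign $F_k$ are continuous, the coverage is at most $1-\alpha+2\sigma+3\gamma+1/n$ under every attack.*

(c) *If all clients are benign with a common continuous CDF, the coverage does not depend on that CDF and equals $1-\alpha+(e_K-e_{K_b}+o(1))s_n$.*

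*Remark.* **(R1)** Part (a) has no Byzantine, heterogeneity or sketching penalty. **(R2)** Parts (a) and (b) hold together when $K_m<K_b$, which is the regime of Rob-FCP. Part (a) also holds against a malicious majority.

*Proof sketch.* An attack cannot push $q_1$ below the benign maximum. Because $G_r$ is log-concave, that maximum has the least coverage when the benign clients are identically distributed. See Appendix B.1.

### 3.4 Optimality of Max-FCP

A *protocol* may be interactive, use private randomness, collect the raw data and return any set-valued predictor $\hat C_n$. We distinguish attacks on coverage from attacks on efficiency, as Kang et al. do, and give each its own budget.

A protocol has *window* $[a,b]$ for budgets $(K_m,K_e)$ if the following hold whenever the benign clients share a distribution with continuous score CDF:

- the coverage is at least $a$ under every attack by at most $K_m$ clients;
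- the coverage is at most $b$ under every attack by at most $K_e$ clients.

For $K_e=0$, the number $b$ bounds the attack-free coverage.

Some requirement is needed to exclude the predictor that returns all labels with probability $1-\alpha$ and none otherwise. Call a sequence of protocols *consistent* if, for at least one distribution $P_0$ with continuous score CDF, there is a predictor $C^*$ such that
$$P_0[Y\in C^*(X)]=1-\alpha,\qquad \mathbb P\big[Y\in\hat C_n(X)\,\triangle\,C^*(X)\big]\to0$$
when all clients are benign with law $P_0$. Any threshold rule with $F(\hat q)\to1-\alpha$ in probability is consistent. This includes Max-FCP.

**Theorem 2 (Exact price).** *Let $1\le K_m<K$. If a consistent sequence of protocols has windows $[a_n,b_n]$ for budgets $(K_m,0)$, then*
$$\liminf_{n\to\infty}\frac{b_n-a_n}{s_n}\ \ge\ e_K-e_{K_b}.$$

*Remark.* **(R1)** With $a_n=1-\alpha$, this matches Theorem 1(c). **(R2)** Competing protocols need to be valid only for homogeneous clients. Validity under heterogeneity therefore adds nothing to the leading term of the price, and neither does the restriction to two numbers per client. **(R3)** The formula has no transition at $K_m=K/2$.

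The constant comes from the following non-asymptotic result.

**Theorem 3 (Nested samples).** *Let $f$ be a log-concave density on $\mathbb R$ and let $1\le h<K$.*

(a) *There is a coupling of an i.i.d. sample $\xi$ of size $K$ and an i.i.d. sample $\zeta$ of size $h$, both from $f$, such that*
$$\zeta+\delta\subseteq\xi,\qquad\text{where }\delta=\max\xi-\max\zeta.$$

(b) *Let $T$ be Borel and equivariant with $\mathbb E|T(\xi)|<\infty$. Let $T_B$ be its infimum over the coordinates outside $B$. Then*
$$\max_{|B|=h}\ \mathbb E\big[T(\xi)-T_B(\xi_B)\big]\ \ge\ \mathbb E\max\xi-\mathbb E\max\zeta,$$
*with equality for $T=\max$. For normal $f$, a symmetric $T$ attains equality only if $T-\max$ is almost everywhere constant.*

*Proof sketch.* We add one point below the maximum, using an explicit kernel that gives the gaps the law they have in a sample with one more point. For Theorem 2, the malicious clients supply these extra points. The completed data then resemble attack-free data from an easier distribution. See Appendices B.2 and B.3.

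## 4 Two-sided guarantees and unknown numbers of malicious clients

### 4.1 Splices

Let $K_m\ge1$ and $K_e\ge0$, and put $c=K-K_m-K_e$. Any $K_b$ clients and any $K-K_e$ clients have at least $c$ members in common.

For $c\ge1$, a *splice* is a random triple $(\xi,\zeta,\delta)$ such that:

- $\xi$ and $\zeta$ are standard normal samples of sizes $K-K_e$ and $K_b$, possibly dependent on each other;
- $\xi$ and $\zeta+\delta$ share at least $c$ points.

The shift is integrable, since $\min\xi-\max\zeta\le\delta\le\max\xi-\min\zeta$. Define
$$\Delta(K,K_m,K_e)=\sup_{\text{splices}}\mathbb E\delta.$$

### 4.2 The narrowest window

**Theorem 4 (Optimal window).** *Let $K_m\ge1$ and $c\ge1$.*

(a) *Every consistent sequence with windows $[a_n,b_n]$ for budgets $(K_m,K_e)$ satisfies $\liminf(b_n-a_n)/s_n\ge\Delta$.*

(b) *Some consistent sequence of one-round protocols has windows $[1-\alpha,\ 1-\alpha+(\Delta+o(1))s_n]$.*

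(c) *If $K_e\le K_m$, then $\Delta=e_{K-K_e}+e_{K_b}$ for $c=1$, and $\Delta=e_{K-K_e}+e'_{K_b}$ for $c=2$. In both cases the optimum is attained by the $(K_e+1)$-th largest of the $S^{(k)}_{(r)}$, for a suitable $r$.*

*Remark.* **(R1)** A server that knows only that a strict majority is benign must take $K_m=K_e=\lceil K/2\rceil-1$. For $K\ge3$ and $h=\lfloor K/2\rfloor+1$, its optimal constant is $2e_h$ for odd $K$ and $e_h+e_h'$ for even $K$. The median of local quantiles attains it, so estimating the number of malicious clients cannot improve the leading term of this window. **(R2)** Theorem 3(a) gives $\Delta(K,K_m,0)=e_K-e_{K_b}$.

*Proof sketch.* Every splice yields a pair of attacks that produce the same reports. Conversely, dual potentials for the transport problem yield a protocol. See Appendix B.4.

## 5 Numerical values

The table evaluates the limiting prices for $K=10$ from expected normal order statistics. The entries are not simulations. The median rule is the fifth largest local quantile, with its rank raised until it is valid.

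| $K_b$ | Optimal price$/s_n$ | Median's price$/s_n$ | Optimal coverage to first order ($\alpha=0.1$, $n=500$) |
|---|---|---|---|
| 9 | 0.054 | 0.123 | 0.9007 |
| 8 | 0.115 | 0.275 | 0.9015 |
| 6 | 0.272 | 0.764 | 0.9036 |
| 3 | 0.692 | not valid | 0.9093 |
| 1 | 1.539 | not valid | 0.9206 |

## 6 Related work

**Federated conformal prediction.** Humbert et al. (2023; 2024) introduced quantile-of-quantiles rules and calibrated them through Beta order statistics, for benign i.i.d. clients. Our $q_1$, $q_2$ and median rule belong to that family. Kang et al. (2024) and Lari et al. (2026) defend calibration by filtering histograms.

Dubey et al. (2026) obtain finite-sample validity for any Byzantine budget below $K$ in a different model, where all nodes score the same examples. Their rule is minimal among those that contain an oracle set on every transcript, a stronger requirement than coverage. The protocol in Theorem 4(b) shares their device of maximizing over possible benign groups.

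**Robust statistics.** Huber (1964) showed that the median minimizes the maximal asymptotic bias, using two contaminated models that coincide. A splice is a counterpart of that argument for a fixed number of clients. Zieliński (2004) treats small-sample robustness of equivariant estimators under i.i.d. contamination.

The closest results are those of Carpentier et al. (2021) on one-sided contamination and Luo and Gao (2024) on adaptive confidence intervals. Both use extreme quantiles, and both obtain rates of order $1/\sqrt{\log K}$, up to constants, for a fixed contamination budget. This agrees with the expansion $e_K-e_{K_b}\sim\log(K/K_b)/\sqrt{2\log K}$ at a fixed ratio $K_b/K$. Iverson et al. (2026) bound the order of the sensitivity of Gaussian mean estimators to replaced points. To our knowledge, the exact optimum for each $K$ is new, as is Theorem 3(a) for general $f$. Its exponential case follows from Rényi's (1953) representation of spacings.

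**Byzantine learning.** Yang et al. (2025) study the conflict between robustness and attack-free accuracy in gradient aggregation. Separate corruption budgets for separate guarantees appear in two-threshold broadcast (Fitzi et al., 2003).

## 7 Conclusion

Certifying coverage against $K-K_b$ malicious clients costs $(e_K-e_{K_b})s_n$ to first order when no attack occurs, and a maximum of local quantiles attains this price. If the goal is instead the narrowest window under any malicious minority, the median attains the optimum.

## References

- Bertsekas, D. and Shreve, S. *Stochastic Optimal Control: The Discrete-Time Case.* 1978.
- Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. Estimating minimum effect with outlier selection. *Ann. Statist.*, 2021.
- Dubey, P., Guha, A., and Huo, X. Byzantine-robust federated RAG via aligned calibration and fixed-membership conformal prediction. arXiv:2609.33037, 2026.
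- Fitzi, M., Hirt, M., Holenstein, T., and Wullschleger, J. Two-threshold broadcast and detectable multi-party computation. *EUROCRYPT*, 2003.
- Huber, P. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- Humbert, P., Le Bars, B., Bellet, A., and Arlot, S. One-shot federated conformal prediction. *ICML*, 2023.
- Humbert, P., Le Bars, B., Bellet, A., and Arlot, S. Marginal and training-conditional guarantees in one-shot federated conformal prediction. arXiv:2405.12567, 2024.
- Iverson, V., Kamath, G., Mouzakis, A., and Smith, A. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.
- Kang, M., Lin, Z., Sun, J., Xiao, C., and Li, B. Certifiably Byzantine-robust federated conformal prediction. *ICML*, 2024.
- Lari, E., Arablouei, R., and Werner, S. Communication-efficient Byzantine-robust federated conformal prediction via partial sharing. arXiv:2602.18396, 2026.
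- Lu, C., Yu, Y., Karimireddy, S. P., Jordan, M., and Raskar, R. Federated conformal predictors for distributed uncertainty quantification. *ICML*, 2023.
- Luo, Y. and Gao, C. Adaptive robust confidence intervals. arXiv:2410.22647, 2024.
- Rényi, A. On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.*, 1953.
- Villani, C. *Optimal Transport: Old and New.* 2009.
- Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World.* 2005.
- Yang, Y.-R., Shi, C.-W., and Li, W.-J. On the tension between Byzantine robustness and no-attack accuracy in distributed learning. *ICML*, 2025.
- Zieliński, R. *Optimal Quantile Estimators: Small Sample Approach.* IMPAN, 2004.

## A Limitations and future work

The optimality results concern marginal coverage with equal local sample sizes and a fixed number of clients. The training-conditional coverage of a maximum varies more than that of a pooled quantile. Under strong heterogeneity, Max-FCP remains valid but can be conservative.

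The lower bounds use attackers who see the benign data, and we make no claim for weaker attackers. For budgets with $K_e\ge1$ and $c\ge3$, we have no closed form for $\Delta$.

## B Omitted proofs

### B.1 Proof of Theorem 1

Define the standardized counts
$$Z_k(t)=\frac{\#\{\text{scores of client }k\text{ above }t\}-n\alpha}{ns_n}.$$
For a set $B$ of clients and a function $g$ on $\mathbb R^{|B|}$, let $q(g,B)=\inf\{t:g(Z_B(t))\le0\}$.

**Lemma B.1.** *Let $g$ be continuous and equivariant, with $\min z-C\le g(z)\le\max z+C$ for a constant $C$. Let the clients in $B$ be benign with a common continuous CDF $F$. Then*
$$u_n=\frac{F(q(g,B))-(1-\alpha)}{s_n}$$
*has a law that does not depend on $F$. The sequence $u_n$ is uniformly integrable and converges in law to $g(N)$, where $N$ is a standard normal vector.*

*Proof.* The ordering of the scores determines which score, or which of $\pm\infty$, equals $q(g,B)$. So we may take the scores uniform on $[0,1]$.

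For fixed $u$, Chebyshev's inequality gives
$$Z_k(1-\alpha+us_n)=Z_k(1-\alpha)-u+o_P(1).$$
By monotonicity this holds uniformly for $u$ in compact sets. The central limit theorem gives $Z_B(1-\alpha)\Rightarrow N$.

If $u_n<-u$, then $Z_k(1-\alpha-us_n)\le C$ for some $k\in B$. If $u_n>u$, then $Z_k(1-\alpha+us_n)>-C$ for some $k\in B$. Hoeffding's inequality therefore gives
$$\mathbb P[|u_n|>u]\le2|B|e^{-2\alpha(1-\alpha)(u-C)^2}\qquad(u>C).$$
Thus $u_n$ is uniformly integrable. Continuity and equivariance of $g$ now give $u_n=g(Z_B(1-\alpha))+o_P(1)$. ∎

Put $r(t)=\lceil n(1-\alpha+ts_n)\rceil$. If $g$ is an order statistic plus $t$, then for large $n$, $q(g,B)$ is the same order statistic of $(S^{(k)}_{(r(t))})_{k\in B}$.

**Part (a).** Fix $u\in(0,1)$ and let $t_u=\inf\{t:F_{\mathcal B}(t)\ge u\}$. The numbers $p_k=F_k(t_u-)$, $k\in\mathcal B$, have average at most $u$. For $r\le n$, the function $G_r$ is nondecreasing and log-concave, being the CDF of a log-concave density. Hence
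$$\mathbb P[F_{\mathcal B}(q_1)<u]=\mathbb P[q_1<t_u]\le\prod_{k\in\mathcal B}G_r(p_k)\le G_r(u)^{|\mathcal B|}\le G_r(u)^{K_b}.$$
For $r=n+1$ this bound is trivial. By (1),
$$\mathbb E\min\{F_{\mathcal B}(q_1),v\}\ge1-\alpha+1/n.$$

Next, $q_2\ge\min_{k\in\mathcal B}S^{(k)}_{(r')}$, which is $+\infty$ if $r'>n$. If $r'\le n$, then $F_k(t_v-)\le v+\sigma<1$, and Hoeffding's inequality gives
$$\mathbb P[F_{\mathcal B}(q_2)<v]\le K\,\mathbb P[\mathrm{Bin}(n,v+\sigma)\ge r']\le Ke^{-2n\gamma^2}=1/n.$$
In both cases,
$$\mathbb EF_{\mathcal B}(\hat q)\ge\mathbb E\min\{F_{\mathcal B}(q_1),v\}-1/n\ge1-\alpha.\tag{2}$$

**Part (b).** Put $u=v+\sigma+2\gamma$. The claim is trivial if $u\ge1$, so assume $u<1$. At least one of the $K_b$ largest reports at rank $r'$ is benign. Therefore
$$F_{\mathcal B}(\hat q)\le\sigma+\max_{k\in\mathcal B}F_k(S^{(k)}_{(r')}).$$
Each term in the maximum exceeds $u$ with probability $\mathbb P[\mathrm{Bin}(n,u)\le r'-1]\le e^{-2n\gamma^2}$. The coverage is thus at most $\sigma+u+1/n$.

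**Part (c).** The rule depends only on ranks, so its coverage does not depend on $F$. Since $\gamma/s_n\to\infty$, Lemma B.1 with $g=\max+t$ shows that the left side of (1) at rank $r(t)$ is
$$1-\alpha+(e_{K_b}+t+o(1))s_n.$$
This side increases with the rank, and $1/n=o(s_n)$. So for each $\varepsilon>0$, eventually $r(-e_{K_b}-\varepsilon)<r\le r(-e_{K_b}+\varepsilon)$.

Apply the lemma to all $K$ clients at these two ranks. It shows that both $\mathbb EF(q_1)$ and $\mathbb E\min\{F(q_1),v\}$ equal $1-\alpha+(e_K-e_{K_b}+o(1))s_n$. By (2) and $\hat q\le q_1$, so does the coverage. The same bounds give $F(\hat q)\to1-\alpha$ in probability. ∎

### B.2 Proof of Theorem 3

**Part (a).** First suppose that $f$ is positive and continuously differentiable. Let $Q(x)=\int_x^\infty f$, and define
$$\lambda(x,y)=f(x)f(y)+Q(x)f'(y),\qquad y<x.$$
By log-concavity, $f(z)f'(y)/f(y)\ge f'(z)$ for $z>x$. Integrating over $z>x$ gives $\lambda\ge0$. Also,
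$$\int_{-\infty}^x\lambda(x,y)\,dy=f(x)(1-Q(x))+Q(x)f(x)=f(x).\tag{3}$$

In a sample of size $j+1$, call the distances from the maximum to the other points the *gaps*. Listed in random order, they have density
$$p_j(u)=(j+1)\int f(x)\,\Pi(x)\,dx,\qquad\Pi(x)=\prod_{i=1}^jf(x-u_i),$$
on $(0,\infty)^j$. For $j\ge1$, set
$$m_j(u)=j\int\lambda(x,x-u_j)\prod_{i<j}f(x-u_i)\,dx.$$
By (3), $m_j$ is a probability density whose first $j-1$ coordinates have law $p_{j-1}$. It is symmetric in those coordinates. Averaging over which coordinate comes last shows that its symmetrization is
$$\int\big(jf\,\Pi+Q\,\Pi'\big)\,dx=(j+1)\int f\,\Pi\,dx=p_j(u).$$
Here we integrated by parts, using $Q'=-f$ and $\Pi(\pm\infty)=0$.

So appending one gap with conditional density $m_j/p_{j-1}$ turns the gap set of a sample of size $j$ into that of a sample of size $j+1$. Do this for $j=h,\dots,K-1$. Then draw $\zeta$ and $\xi$ from their conditional laws given the initial and final gap sets. This is the required coupling.

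For general $f$, convolve with a normal density of variance tending to zero. This preserves log-concavity. The resulting couplings are tight, and multiset inclusion of $\zeta-\max\zeta$ in $\xi-\max\xi$ is a closed condition. Any weak limit point is a coupling for $f$.

**Part (b).** Label the points of $\xi$ uniformly at random, and let $B$ be the set of labels of $\zeta+\delta$. Then $B$ is uniform and independent of $\xi_B-\delta$, which is an i.i.d. sample. By equivariance,
$$T(\xi)\ge T_B(\xi_B)=T_B(\xi_B-\delta)+\delta.$$
Taking expectations shows that the average over $B$ of the expectations in the statement is at least $\mathbb E\delta$. For $T=\max$ we have $T_B=\max$, so equality holds.

For normal $f$ we have $\lambda>0$. The initial and appended gaps therefore have a strictly positive joint density. Equality forces $T(\xi)=T_B(\xi_B)$ almost surely. For symmetric $T$, the difference $T-\max$ is then a symmetric function of the gaps that almost everywhere ignores the last one. It is thus almost everywhere constant. ∎

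### B.3 Proof of Theorem 2

Theorem 3(a) provides a splice for $K_e=0$ with $\mathbb E\delta=e_K-e_{K_b}$. So Theorem 2 follows from the next lemma, whose proof uses Le Cam's method of local normal approximation.

**Lemma B.2.** *Let $K_m\ge1$ and $c\ge1$. If a consistent sequence has windows $[a_n,b_n]$ for budgets $(K_m,K_e)$, then $\liminf(b_n-a_n)/s_n\ge\mathbb E\delta$ for every splice.*

*Proof.* Put $w_n=(b_n-a_n)/s_n$. We may pass to a subsequence along which $w_n$ tends to its lower limit $w$, and assume $w<\infty$.

**Step 1: a local family.** Take $P_0$ and $C^*$ from the definition of consistency, and let $A=\{(x,y):y\in C^*(x)\}$. For bounded $\theta$ and large $n$, define
$$P_\theta=(1-\alpha-\theta s_n)P_0(\cdot\mid A)+(\alpha+\theta s_n)P_0(\cdot\mid A^c).$$
Its score CDF is continuous.

Run the protocol faithfully on datasets $d=(d_1,\dots,d_K)$. Let $\pi_1(d)$ and $\pi_0(d)$ be the coverage of its output under $P_0(\cdot\mid A)$ and $P_0(\cdot\mid A^c)$, averaged over the protocol's randomness. Its coverage under $P_\theta$ can be written as $a_n+s_nV_\theta(d)$, where
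$$V_\theta(d)=V_0(d)-\theta\rho(d),\qquad\rho=\pi_1-\pi_0\in[-1,1].\tag{4}$$
We use (4) to define $V_\theta$ for all real $\theta$. Write $\mathbb E_\theta$ for expectation when all datasets come from $P_\theta$. Consistency says that $\mathbb E_0[(1-\alpha)(1-\pi_1)+\alpha\pi_0]\to0$. Hence $\mathbb E_0[1-\rho]\to0$.

For $|B|=K_b$, let $L_{\theta,B}$ be the infimum of $V_\theta$ over the datasets outside $B$. For $|B'|=K-K_e$, let $U_{\theta,B'}$ be the supremum over the datasets outside $B'$. These functions are universally measurable and admit universally measurable $\varepsilon$-optimal selections (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). Substituting datasets is an allowed attack, so
$$L_{\theta,B}\le V_\theta\le U_{\theta,B'},\qquad\mathbb E_\theta L_{\theta,B}\ge0,\qquad\mathbb E_\theta U_{\theta,B'}\le w_n.\tag{5}$$

**Step 2: tightness.** Fix a client $i$. Since $K_m\ge1$, we can choose $B$ with $i\notin B$. Then $L_{\theta,B}$ does not depend on $d_i$, and by (5) it is within $w_n$ of $V_\theta$ in $L^1$. So resampling $d_i$ changes $V_\theta$ by at most $2w_n$ in $L^1$.

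Resampling all clients in turn and applying Jensen's inequality gives $\mathbb E_\theta|V_\theta-\mathbb E_\theta V_\theta|\le2Kw_n$. Together with (5), this yields
$$\mathbb E_\theta|L_{\theta,B}|\le(2K+2)w_n.\tag{6}$$

**Step 3: arranging the splice.** Mark $c$ shared points in $\xi$ and their counterparts in $\zeta$. The two marked sets have the same gap vector $\Gamma$, and $\delta$ is the difference of their maxima. Make the two marked samples conditionally independent given $\Gamma$. This produces a splice with the same $\mathbb E\delta$.

The sample $\zeta$ has a density, and there are finitely many possible markings. So its unmarked points, measured from its marked maximum, have a conditional density given $\Gamma$. Join the $K-K_e$ points of $\xi$ to the $K_e$ unmarked points of $\zeta+\delta$, and label them uniformly at random. The resulting vector $W\in\mathbb R^K$ has a density.

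Let $B'$ be the labels of $\xi$, and $B$ the labels of $\zeta+\delta$. Then $B'$ is uniform and independent of the standard normal vector $W_{B'}$. Likewise, $B$ is uniform and independent of the standard normal vector $W_B-\delta$.

**Step 4: from points to datasets.** Given $z\in\mathbb R$, round $n\alpha+zns_n$ to the nearest integer in $[0,n]$. Draw a dataset from $P_0^{\otimes n}$ conditioned on having that many samples in $A^c$.

This count is sufficient for $\theta$. By the local limit theorem for the binomial, if $z\sim\mathcal N(\theta,1)$ with $\theta$ fixed, the law of the dataset is within $o(1)$ of $P_\theta^{\otimes n}$ in total variation.

Fix $M>0$, and let $\tau$ be uniform on $[-M^2,M^2]$ and independent of the splice. Generate $D_k$ from $W_k+\tau$ in this way, with independent randomness for each $k$.

Define a *reference law* by choosing $\theta$ uniformly on $[-M^2,M^2]$, choosing a uniform client set of the appropriate size, and giving those clients data from $P_\theta$. Shifting $\tau$ by $\delta$ changes its conditional law by at most $|\delta|/(2M^2)$ in total variation. So both $(\tau,B',D_{B'})$ and $(\tau+\delta,B,D_B)$ are within
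$$\eta=\frac{\mathbb E|\delta|}{2M^2}+o(1)$$
of their reference laws.

Moreover, $\rho(D)\to1$ in probability. To see this, regard the conditional mean of $1-\rho$ as a function of the $K$ generating points. It takes values in $[0,2]$, and its standard normal integral tends to zero by Step 1. Its integral therefore tends to zero under every fixed law with a density, including the law of $W+\tau$.

**Step 5: comparison.** Put $L=L_{\tau+\delta,B}(D_B)$ and $U=U_{\tau,B'}(D_{B'})$. By (4),
$$U\ge V_\tau(D)=V_{\tau+\delta}(D)+\delta\rho(D)\ge L+\delta\rho(D).$$
Let $\chi$ clip its argument to $[-M,M]$. It is nondecreasing and 1-Lipschitz, so under the reference laws (5) gives $\mathbb E\chi(U)-\mathbb E\chi(L)\le w_n$. Under the actual law it follows that
$$\begin{aligned}w_n+4M\eta&\ge\mathbb E\big[\chi(L+\delta\rho(D))-\chi(L)\big]\\&\ge\mathbb E[\delta\rho(D)]-\mathbb E\big[|\delta|\,\mathbf 1\{|L|+|\delta|>M\}\big].\end{aligned}$$
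By (6), the event in the last term has probability at most
$$\frac{2(2K+2)w_n}{M}+\eta+\mathbb P[|\delta|>M/2].$$
Let $n\to\infty$ and then $M\to\infty$. Since $\delta$ has a fixed integrable law, we obtain $w\ge\mathbb E\delta$. ∎

### B.4 Proof of Theorem 4

**Part (a)** is Lemma B.2.

**Part (b).** Consider vectors $x\in\mathbb R^{K-K_e}$ with maximum $0$ and $y\in\mathbb R^{K_b}$ with minimum $0$. Let $\kappa(x,y)$ be the least $t$ such that $y-t$ and $x$ share at least $c$ points, counted with multiplicity. Set $\kappa=\infty$ if there is no such $t$. Then $\kappa\ge0$. It is lower semicontinuous because there are finitely many ways to match points.

Every coupling of $\xi-\max\xi$ and $\zeta-\min\zeta$ with $\mathbb E\kappa<\infty$ gives a splice with $\delta=\max\xi-\min\zeta-\kappa$. Therefore
$$\inf\mathbb E\kappa\ge e_{K-K_e}+e_{K_b}-\Delta.$$
We use Kantorovich duality (Villani, 2009, Theorem 5.10). For a nonnegative lower semicontinuous cost on Polish spaces, the optimal transport cost equals the supremum of $\mathbb E\varphi+\mathbb E\psi$ over bounded continuous functions with $\varphi(x)+\psi(y)\le\kappa(x,y)$.

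Given $\varepsilon>0$, choose such a pair with $\mathbb E\varphi+\mathbb E\psi\ge e_{K-K_e}+e_{K_b}-\Delta-\varepsilon$. For arbitrary vectors $x$ and $y$, set
$$g^+(x)=\max x-\varphi(x-\max x),\qquad g^-(y)=\min y+\psi(y-\min y).$$
If $x$ and $y$ share $c$ points, then $\kappa(x-\max x,\,y-\min y)\le\max x-\min y$. Hence $g^-(y)\le g^+(x)$. After adding a common constant to both functions, we may assume
$$\mathbb Eg^-(\zeta)=\varepsilon,\qquad\mathbb Eg^+(\xi)\le\Delta+2\varepsilon.$$

The clients send their scores, and the server returns
$$\hat q=\max_{|B|=K_b}q(g^-,B).$$
Any such $B$ meets any $B'$ of size $K-K_e$ in at least $c$ clients. So $g^-(Z_B(t))\le g^+(Z_{B'}(t))$ for all $t$, whatever the reports are. It follows that
$$q(g^-,B)\le\hat q\le q(g^+,B')\qquad\text{for all such }B,B'.$$
Use a benign $B$ for the lower bound and a benign $B'$ for the upper bound. By Lemma B.1, for large $n$ the protocol has window $[1-\alpha,\ 1-\alpha+(\Delta+3\varepsilon)s_n]$. The lemma also gives $\mathbb E|F(\hat q)-(1-\alpha)|\le\varepsilon$ for large $n$ when nobody attacks.

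Let $\varepsilon\to0$ slowly enough with $n$, and return all labels for the finitely many remaining $n$.

**Part (c).** Let $\zeta_{(c)}$ be the $c$-th smallest point of $\zeta$. Every splice satisfies $\delta\le\max\xi-\zeta_{(c)}$. By the symmetry of the normal law, the mean of the right side is the claimed value. It remains to construct a splice with equality.

For $c=1$, take independent samples and $\delta=\max\xi-\zeta_{(1)}$.

For $c=2$, note that $K-K_e\ge K_b$. By Theorem 3(a), or trivially if the sizes are equal, $\xi$ contains a translate of a sample of size $K_b$ with the same maximum. Let $\ell$ be the distance between the top two points of that sample. By symmetry, $\ell$ has the law of $\zeta_{(2)}-\zeta_{(1)}$. Draw $\zeta$ conditionally on this spacing being $\ell$, and put $\delta=\max\xi-\zeta_{(2)}$. Then $\zeta_{(1)}+\delta$ and $\zeta_{(2)}+\delta$ both belong to $\xi$.

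Finally, consider the $(K_e+1)$-th largest of the reports $S^{(k)}_{(r)}$. It is at least the $c$-th smallest of any $K_b$ reports, and at most the largest of any $K-K_e$ reports. Choose the least $r$ for which the former has expected coverage at least $1-\alpha$ on benign data. As in the proof of Theorem 1(c), Lemma B.1 shows that the latter then has expected coverage
$$1-\alpha+\big(e_{K-K_e}-\mathbb E\zeta_{(c)}+o(1)\big)s_n=1-\alpha+(\Delta+o(1))s_n,$$
and that the rule is consistent. ∎
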